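# Packet Loss Leads Inertial Best-Response with Voluntary Communication to an Approximate Nash Equilibrium in Every Finite Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who know only their own utilities best-respond with inertia to fading-memory beliefs, which they maintain over lossy links between every pair of agents. Such dynamics are known to converge in weakly acyclic games. We give a voluntary communication protocol under which they reach an approximate, possibly mixed, Nash equilibrium in every finite game. Each packet carries one entry of an empirical frequency. An agent stops sending when the others' beliefs about it nearly agree on a strategy that is nearly optimal for it, and it then plays that strategy. Suppose that packets are lost independently, with probabilities bounded away from zero and one. For any accuracy $\xi>0$ and small enough parameters, all communication almost surely ends in finite time at a $\xi$-Nash equilibrium. With utilities in $[0,1]$, the parameters depend only on $\xi$ and the number $N$ of agents. For $K$ actions per agent the expected time is at most $\exp(\mathrm{poly}(N,K,1/\xi))$, and exponential dependence on $N$ is unavoidable. Best responses are exact, and no agent experiments. The losses are necessary. On an open set of $3\times3$ games and initial beliefs, the same algorithm on a reliable channel, with ties broken in favor of the current action, stays away from equilibrium forever.

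## I. Introduction

Robots dividing tasks, devices sharing a grid and individuals in a social network all make decisions whose value depends on the decisions of others. A simple way to act in such a system is to estimate what the others are doing and to best-respond to the estimate. When the estimates come from a communication network, messages are costly and some of them are lost.

Aydın and Eksin [1] showed that best-response with inertia tolerates both difficulties. Their agents send short messages, only when they see a need, over links that fail at random. Play still reaches a pure Nash equilibrium (NE) in weakly acyclic games whose pure equilibria are strict. These are games in which inertial best-response already converges under perfect communication. Many games are not weakly acyclic, including every game without a pure NE.

We show that imperfect communication can remove the restriction on the game. We keep the inertial best-response rule of [1], its index-and-value packets, its one-bit acknowledgements and its second order beliefs. We send the entries of an empirical frequency in separate packets, and we let an agent fall silent when it is willing to do what the others expect of it. We prove three results about this protocol.

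1. Under independent packet losses, communication ends at an approximate NE in every finite game, with no genericity assumption (Theorem 1).
2. In weakly acyclic games whose best responses win by a margin $\delta$, a variant reaches an exact pure NE in expected time $\exp(\mathrm{poly}(N,K,1/\delta))$ (Theorem 2).
3. Convergence can fail if no packet is lost, or if the entries of a frequency are always lost together (Theorem 3).

The mechanism is as follows. Suppose the packets saying "I am not playing $k$" arrive while the packet saying "I am playing $a$" is lost. The receiver then reweights the actions that the sender played earlier. Just after an agent changes its action, suitable losses can bring a belief about it close to any mixture of its past actions. Doing this again requires another change of action, which must itself be a best response. The proof schedules the agents so that each one's change enables the next, until the actions in use support an approximate equilibrium. A last round of changes installs that equilibrium in all beliefs, and voluntary silence keeps it there.

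### A. Related Literature

Decentralized fictitious play (DFP) has convergence guarantees in weakly acyclic games [1], [2], in near-potential games [3], and in games where the convergence of fictitious play survives perturbations [4]. Fictitious play itself can cycle [5], and Hart and Mas-Colell [6] proved an impossibility theorem for deterministic uncoupled dynamics in general games.

Other uncoupled procedures are known to reach approximate equilibria in general games. Those of Foster and Young [7], Hart and Mas-Colell [8], and Germano and Lugosi [9] let a dissatisfied agent choose a new strategy at random, regardless of its payoff. The satisficing paths of [10] allow the same freedom. Hypothesis testing [11] draws new beliefs at random, and calibrated learning [12] computes fixed points. Our stopping rule follows the principle of [7]–[9] that a satisfied agent stays put. Its two tests mirror the conditions of Aumann and Brandenburger [13] under which conjectures form an equilibrium. What is new here is that no search has to be built into the agents. Exact best responses and ordinary erasures supply it.

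Closure of a set of actions under best responses comes from Basu and Weibull [14], and Hurkens [15] showed that forgetful players settle in minimal such sets. In Boolean systems, delays on individual wires are known to relate attractors to minimal closed subcubes [16], [17]. Those results suggested the growing and shrinking box in Lemma 4. None of these works gives convergence to a mixed equilibrium.

## II. Multi-Agent Systems in Lossy Networks

### A. Notation

We write $\|\cdot\|$ for the $\ell_1$ norm and $\Delta(C)$ for the distributions supported on $C$. To *normalize* a nonzero vector $w\ge0$ is to replace it by $w/\|w\|$. For any distribution $y$,

$$\big\|\,w/\|w\|-y\,\big\|\le 2\|w-y\|. \tag{1}$$

### B. Game-Theoretical Definition

There are $N\ge2$ agents, each with action set $\mathcal A=\{1,\dots,K\}$, where $K\ge2$. We identify action $k$ with the unit vector $e_k$. Agent $i$ has a utility $u_i:\mathcal A^N\to[0,1]$, extended multilinearly to mixed strategies. Its *regret* at a profile $x$ is

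$$R_i(x)=\max_k u_i(k,x_{-i})-u_i(x_i,x_{-i}).$$

A multilinear function with values in $[-1,1]$ changes by at most $\sum_j\|x_j-y_j\|$ between profiles $x$ and $y$. This applies to differences of utilities, and so

$$|R_i(x)-R_i(y)|\le\sum_j\|x_j-y_j\|. \tag{2}$$

**Definition 1 (Approximate Nash equilibrium).** A profile $x$ is a $\xi$-NE if $R_i(x)\le\xi$ for every $i$.

### C. Fictitious Play with Inertia

Agent $i$ holds an action $a_i$ and a belief $f^i_j\in\Delta(\mathcal A)$ about each $j\ne i$. At each step it is *inert* with probability $\epsilon$, independently of the past and of the other agents. Otherwise it *revises*, choosing

$$a_i\in\arg\max_k u_i(k,f^i_{-i}). \tag{3}$$

Ties are broken by any fixed function of the agent's current action and beliefs. Under perfect communication, beliefs follow the empirical frequency update $f^i_j\leftarrow(1-\rho)f^i_j+\rho a_j$, with fading constant $\rho\in(0,1)$.

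### D. DFP with Voluntary and Entrywise Communication

Agent $j$ keeps a second order belief $g^i_j$, its estimate of $f^i_j$. The strategy *expected* of agent $j$ is

$$\pi_j=\frac1{N-1}\sum_{i\ne j}g^i_j .$$

Given a tolerance $\eta>0$, agent $j$ is *content* if

$$R_j(\pi_j,f^j_{-j})\le\eta\qquad\text{and}\qquad\|g^i_j-\pi_j\|\le\eta\quad\text{for all }i\ne j. \tag{4}$$

This test uses only $j$'s own utility and local information.

Each link $j\to i$ is *open* or *closed*. It is *confirmed* if $j$ received acknowledgements for all $K$ packets of its most recent transmission on that link. Initially all links are open and confirmed, the actions are arbitrary, and $f^i_j=g^i_j$ is an arbitrary distribution.

**Algorithm 1 (one step, executed by all agents $j$ in parallel).**

1. *Best-respond.* If $j$ revises, it updates $a_j$ by (3). It then closes its confirmed outgoing links if it is content, and opens all its outgoing links if it is not. If $j$ is inert, it changes neither its action nor its links.
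2. *Play.* If $j$ has an open outgoing link, it plays $a_j$. Otherwise it plays an independent draw from $\pi_j$.
3. *Share information.* On each open link $j\to i$, it computes $v=(1-\rho)g^i_j+\rho a_j$ and sends the $K$ packets $(k,v_k)$.
4. *Update estimates.* For each packet that arrives, agent $i$ overwrites entry $k$ of $f^i_j$ with $v_k$ and sends an acknowledgement. It then normalizes $f^i_j$.
5. *Update second order beliefs.* For each acknowledgement that arrives, $j$ overwrites the same entry of $g^i_j$ with $v_k$. It then normalizes $g^i_j$.

By induction the support of $g^i_j$ never shrinks and lies in that of $f^i_j$, so both normalizations are defined. A closed link is confirmed, and $f^i_j=g^i_j$ on every confirmed link.

**Assumption 1.** There is $\nu>0$ such that $\epsilon\in[\nu,1-\nu]$ and the following holds at every step, conditionally on all earlier events. The packets arrive independently, each with probability in $[\nu,1-\nu]$. The acknowledgements arrive independently, each with probability at least $\nu$.

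These probabilities may vary with the link, the time and the history. Acknowledgements may be perfectly reliable.

**Remark 1.** While all links are open and nothing is lost, Algorithm 1 is exactly fictitious play with inertia and fading memory. It differs from the protocol of [1] in four ways:

- Frequencies are kept separately for each link.
- All entries are sent, in separate packets.
- The decision to send is based on (4).
- Silent agents play $\pi_j$.

The draws from $\pi_j$ are never reported and do not enter any update, so they provide no exploration.

## III. DFP Convergence for Finite Games

The *state* consists of the actions $a_j$, all beliefs and second order beliefs, and the status of every link.

**Definition 2 (Quiet state).** A state is *quiet* if all links are closed and all agents are content.

Throughout this section, $0<\eta\le1$ and $0<\rho\le\eta/(20N)$. In particular $\rho\le1/40$. We set

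$$\theta=\rho/K,\qquad\gamma=6N\rho,\qquad H=K^2/\rho^2 .$$

A *script* prescribes, for finitely many steps, which agents revise and which packets arrive. All acknowledgements arrive in a script, so it determines the evolution of the state. Scripts are only a device of the proof. We construct a short one that leads from any state to a quiet state.

### A. The Effect of Losses on Beliefs

Let $O$ be a set of agents. In an *$O$-state*, $f^i_j=g^i_j$ on every link, and the link $j\to i$ is open exactly when $j\in O$.

A *phase* is a script that starts in an $O$-state whose open links are unconfirmed. Only agents in $O$ revise during a phase. Except in its last step, at most one packet arrives per link and step. Since $K\ge2$, the open links stay unconfirmed until that last step, and hence stay open. Every state of the phase is therefore an $O$-state, and beliefs about agents outside $O$ are constant.

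For $j\in O$, let $C_j$ be the set of values that $a_j$ has taken so far in the phase.

**Definition 3.** Let $f=f^i_j$ with $j\in O$. Put $a=a_j$, $s=1-f_a$ and $C^\circ=C_j\setminus\{a\}$.

- The belief $f$ is *sound* if either $C^\circ=\emptyset$, or $s\ge\rho/2$ and $f_k\ge\theta s/3$ for all $k\in C^\circ$.
- It is *ready* if it is sound, $C^\circ\ne\emptyset$, and $f_a\le\theta f_k$ for all $k\in C^\circ$.

A sound belief has not forgotten the actions played in the phase. A ready belief also gives very little weight to the current action. At the start of a phase, all beliefs about agents in $O$ are sound. The next two lemmas are proved in Appendices A and B.

**Lemma 1 (loading).** *Let $j\in O$, let $f^i_j$ be sound, and let $y\in\Delta(C_j)$. Suppose that $y=a_j$ or that $f^i_j$ is ready. Then within $H$ steps, $f^i_j$ can be turned into a sound belief within $6\rho$ of $y$, without changing any action or any other belief $f^h_l$.*

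We call this *loading* $y$ into $f^i_j$. Different beliefs use different links, so they can be loaded simultaneously.

**Lemma 2 (switching).** *Let $j\in O$. Suppose that all beliefs about $j$ are sound and that $a_j$ is not a best response to $f^j_{-j}$. Then within $H$ steps, $j$ can be made to change its action by (3) in such a way that all beliefs about $j$ become ready. No other action and no belief about another agent changes.*

### B. Convergence to an Approximate Nash Equilibrium

**Lemma 3 (absorption property).** *After a quiet state is reached, every later state is quiet and no packet is sent. The profile $\pi$ is then constant and is an $N\eta$-NE.*

*Proof.* Content agents open no links. No belief changes, so all agents remain content. Since closed links are confirmed, $\|f^j_i-\pi_i\|=\|g^j_i-\pi_i\|\le\eta$ for all $i\ne j$. By (2) and (4), $R_j(\pi)\le\eta+(N-1)\eta$. ∎

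During a phase we maintain a queue $D\subseteq O$, initially empty, with the following invariant.

> **(I)** All beliefs about agents in $O$ are sound. For $j\in D$, the belief $f^i_j$ is ready whenever $i\notin D$ or $i$ precedes $j$ in $D$.

The queue defines a *box*

$$B=\prod_{j\in D}\Delta(C_j)\times\prod_{j\in O\setminus D}\{a_j\}.$$

For $i\in O$ and $y\in B$, let $U_i(k,y)$ be the utility of action $k$ when each $j\in O\setminus\{i\}$ plays $y_j$ and each $j\notin O$ plays $f^i_j$. Put

$$r_i(k,y)=\max_lU_i(l,y)-U_i(k,y).$$

We use two operations on the queue.

- A *move* $(i,y)$ is allowed when $i\in O$ is outside $D$ or is the head of $D$, $y\in B$, and $r_i(a_i,y)\ge\gamma$. First load $y_j$ into $f^i_j$ for all $j\in O\setminus\{i\}$, which (I) and Lemma 1 permit. By (2), every action $k$ with $r_i(k,y)\ge\gamma$ now has regret at least $\gamma-6\rho(N-1)>0$ against $f^i_{-i}$. In particular $a_i$ is not a best response. Switch $i$ by Lemma 2 and place it at the back of $D$.
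- A *removal* deletes the head of $D$ and leaves the state unchanged.

Both operations preserve (I). In a move, only beliefs held by $i$ can lose readiness, $i$ becomes last in the queue, and all beliefs about $i$ become ready. In a removal, the head already holds ready beliefs about the rest of $D$. Each operation takes at most $2H$ steps.

**Lemma 4 (closing the box).** *From the start of a phase, at most $(N(K-1)+1)(N^2+N+1)$ operations lead to a state and a queue such that, for all $y\in B$,*

$$r_i(a_i,y)<\gamma\quad\text{for all }i\in O\setminus D, \tag{5}$$

$$\min_{k\in C_i}r_i(k,y)<\gamma\quad\text{for all }i\in D. \tag{6}$$

*Proof.* While (5) or (6) fails, apply the first of these rules that is available.

1. If (5) fails at $(i,y)$, make the move $(i,y)$.
2. If (6) fails at $(i,y)$ and $i$ is the head of $D$, make the move $(i,y)$.
3. If the head of $D$ has an allowed move, make it.
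4. Remove the head of $D$.

Call a move *new* if it enlarges some $C_i$. There are at most $N(K-1)$ new moves. Every move under rule 2 is new, because after loading no action in $C_i$ is a best response.

Consider a stretch of operations with no new move, so that all the sets $C_j$ are fixed. Rule 3 changes neither $B$ nor any action in $O\setminus D$. Rule 4 shrinks $B$, and the removed agent satisfies (5) because it had no allowed move. Hence once (5) holds, it holds for the rest of the stretch. The stretch therefore consists of at most $N$ uses of rule 1, each of which adds an agent to $D$, followed by uses of rules 3 and 4.

During consecutive uses of rule 3, the box is fixed and (6) fails for some fixed agent in $D$. That agent becomes the head after at most $N-1$ moves, and rule 2 then applies. So rule 3 is used at most $N-1$ times for each nonzero size of $D$, and rule 4 at most once. The stretch has at most $N+N^2$ operations. There are at most $N(K-1)+1$ stretches, and the bound follows. ∎

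The next lemma places one profile in all beliefs at once. It needs a final change of action by every agent whose target differs from its current action.

**Lemma 5 (installing a profile).** *Suppose that (I) holds and that $x\in B$ satisfies, for all $i\in O$,*

$$\sum_kx_{ik}\,r_i(k,x)\le2\gamma,\qquad\text{and}\qquad x_i\ne a_i\ \Rightarrow\ r_i(a_i,x)\ge\gamma. \tag{7}$$

*Then the phase can be completed within $2(N+1)H$ steps so that all links are confirmed, and every $j\in O$ is content and has $\|\pi_j-x_j\|\le8\rho$.*

*Proof.* Let $D'=\{i\in D:x_i\ne a_i\}$. Take the agents $i\in D'$ in queue order. For each, load $x_j$ into $f^i_j$ for all $j\in O\setminus\{i\}$, and then switch $i$. The switch is possible by (2) and (7). The loading is possible in each of three cases.

- If $j\notin D'$, then $x_j=a_j$.
- If $j\in D'$ follows $i$, then $f^i_j$ was ready by (I), and neither it nor $a_j$ has changed.
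- If $j\in D'$ precedes $i$, then $f^i_j$ was made ready by $j$'s switch in this round.

After the round, each belief about an agent $j\in D'$ is either ready or has been loaded with $x_j$ since $j$ switched. Load $x_j$ into those of the first kind. For $j\in O\setminus D'$, load $x_j=a_j$ into all beliefs about $j$. Now $\|f^i_j-x_j\|\le6\rho$ for all $j\in O$ and all $i\ne j$.

In the last step, let nobody revise and let all packets arrive. This confirms every link and moves each belief by at most $2\rho$. For $j\in O$, all the $g^i_j=f^i_j$, and hence $\pi_j$, are within $8\rho$ of $x_j$. Thus $\|g^i_j-\pi_j\|\le16\rho\le\eta$. By (2) and (7),

$$R_j(\pi_j,f^j_{-j})\le2\gamma+8N\rho=20N\rho\le\eta. \qquad ∎$$

**Lemma 6 (positive probability of absorption).** *Suppose Assumption 1 holds. Let $T=\lceil5N^4K^3/\rho^2\rceil$ and $\kappa=\nu^{2KN^2}$. Conditionally on any history, a quiet state is reached within the next $T$ steps with probability at least $\kappa^T$.*

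*Proof.* We first show that a phase can make every agent in $O$ content. Apply Lemma 4. Consider the finite game with player set $D$, action sets $C_i$, and payoffs

$$U_i(k,\cdot)+\gamma\,\mathbf 1\{k=a_i\},$$

in which each agent receives a bonus for its current action. By Nash's theorem this game has a mixed equilibrium. Extend it to $x\in B$ by setting $x_j=a_j$ for $j\in O\setminus D$.

We check (7). For $i\in O\setminus D$ it follows from (5). For $i\in D$, each action in the support of $x_i$ is within $\gamma$ of the best action in $C_i$ under $U_i$. With (6), this gives the first part. If $x_i\ne a_i$, the support contains some $k\ne a_i$, and then $U_i(k,x)\ge U_i(a_i,x)+\gamma$. This gives the second part.

Lemma 5 now completes the phase. Since

$$(N(K-1)+1)(N^2+N+1)+N+1\le NK(N^2+N+1)\le2N^3K,$$

the phase lasts at most $4N^3KH$ steps.

Next we build the full script. In its first step nobody revises and all packets arrive, so all links are confirmed. In its second step everybody revises and no packet arrives. The result is an $O$-state with unconfirmed open links, where $O$ is the set of agents who are not content. If $O=\emptyset$, the state is quiet. Otherwise run a phase, after which there are two cases.

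- If all agents are content, let everybody revise. All links close, and the state is quiet.
- If some $h\notin O$ is not content, let $h$ alone revise and let no packet arrive. This gives an $(O\cup\{h\})$-state with unconfirmed open links, and we run another phase.

There are at most $N$ phases, so the script has at most $2+N(4N^3KH+1)\le T$ steps. Each step prescribes $N$ inertia outcomes, at most $KN(N-1)$ packet outcomes, and at most as many acknowledgements. By Assumption 1, each step has conditional probability at least $\kappa$. ∎

**Theorem 1.** *Consider any finite game with utilities in $[0,1]$. Suppose Assumption 1 holds, $0<\eta\le1$ and $0<\rho\le\eta/(20N)$. Let $\tau$ be the first time at which Algorithm 1 is in a quiet state. For any initial actions and beliefs, with $T$ and $\kappa$ as in Lemma 6,*

$$\mathbb P(\tau>mT)\le(1-\kappa^T)^m\quad(m=1,2,\dots),\qquad\mathbb E\,\tau\le T\kappa^{-T}. \tag{8}$$

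*In particular, $\tau$ is almost surely finite. After $\tau$ no packet is sent, and the agents play a fixed $N\eta$-NE forever.*

*Proof.* Apply Lemma 6 to successive blocks of $T$ steps to obtain (8), and then apply Lemma 3. ∎

For a target accuracy $\xi\le1$, take $\eta=\xi/N$ and $\rho=\xi/(20N^2)$. The expected time and the expected number of packets are then both at most

$$\exp\!\big(O(N^{10}K^4\xi^{-2}\log(1/\nu))\big).$$

**Remark 2.** No bound polynomial in $N$ is possible. Babichenko and Rubinstein [18] prove that, for some constant $\xi>0$, finding a $\xi$-NE of an $N$-player binary-action game takes $2^{\Omega(N)}$ bits of randomized communication. Fix the arrival probabilities and use public randomness for inertia and losses. A step of Algorithm 1 can then be simulated with $2N$ bits, by having each agent announce $a_j$ and whether it is content. By Markov's inequality, $\mathbb E\,\tau\ge2^{\Omega(N)}$ in some games.

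### C. Convergence to a Pure Nash Equilibrium

A game is *weakly acyclic* if from every pure profile some sequence of unilateral best responses leads to a pure NE. It has *margin* $\delta>0$ if, against every pure profile of the others, each agent's best action beats all its other actions by at least $\delta$.

**Theorem 2.** *Consider a weakly acyclic game with utilities in $[0,1]$ and margin $\delta$. Modify Algorithm 1 so that agents always play $a_j$, and so that being content also requires $\pi_j$ to be within $\eta$ of a pure action. Suppose Assumption 1 holds, $0<\eta\le\delta/(4N)$ and $0<\rho\le\eta/(20N)$. Then (8) holds. Once every agent has revised after $\tau$, play is a fixed pure NE forever.*

*Proof.* See Appendix C. ∎

With the largest allowed $\eta$ and $\rho$, the expected time is $\exp(\mathrm{poly}(N,K,1/\delta))$. The argument of [1] needs strictness only at equilibria. However, it follows a best-response path of length up to $K^N$, so the time bound it yields is doubly exponential in $N$.

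## IV. Information Exchange without Entrywise Losses

Theorem 1 allows any positive loss probability, however small. We now show that it fails at loss probability zero, and that it matters how the entries are packed.

Call a channel *all-or-nothing* if acknowledgements always arrive and, on each link and at each step, either all packets arrive or none does. A reliable channel is one example. Another is a channel with reliable acknowledgements that carries the whole frequency in one lossy packet.

Take $N=2$ and $K=3$, with action indices modulo 3. Let $V_k(x)=x_k+\frac34x_{k+1}$. Writing $p$ and $q$ for the strategies of agents 1 and 2, define the game $\Gamma_0$ by

$$u_1(k+1,q)=V_k(q),\qquad u_2(k,p)=V_k(p).$$

This is a variant of Shapley's game [5] in which agents are slow to abandon an action.

**Theorem 3.** *There are $\zeta,\xi_0>0$ and a neighborhood $\mathcal U$ of $e_1$ in $\Delta(\mathcal A)$ with the following property. Take any game whose payoffs are within $\zeta$ of those of $\Gamma_0$. Run Algorithm 1 on an all-or-nothing channel, starting from $(a_1,a_2)=(2,1)$ and beliefs in $\mathcal U$, and break ties in favor of the current action. Then $\pi$ is never a $\xi_0$-NE, whatever $\rho$, $\eta$ and the pattern of revisions and losses. In particular, no quiet state is reached if $\eta\le\xi_0/2$.*

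*Proof.* We first show that the uniform profile is the only NE of $\Gamma_0$. If $x$ is supported in $\{k,k+1\}$, then $V_{k-1}(x)<V_k(x)$. Suppose $(p,q)$ is an NE and $q$ lacks full support. Choose $k\in\operatorname{supp}q$ with $\operatorname{supp}q\subseteq\{k,k+1\}$. Then $\operatorname{supp}p\subseteq\{k+1,k+2\}$, and so $\operatorname{supp}q\subseteq\{k+1,k+2\}$, a contradiction. Thus $q$ has full support and the three values $V_k(p)$ are equal. This forces $p$ to be uniform, and in turn $q$.

The profiles with $p_{k-1}\le p_k/2$ for some $k$ form a compact set that contains no NE. On this set, the larger of the two regrets in $\Gamma_0$ is at least some constant $2\xi_0>0$. Take $\zeta=\min\{1/56,\xi_0/4\}$. Regrets in the perturbed game differ by at most $2\zeta$, so no profile in the set is a $\xi_0$-NE. It remains to show that $\pi$ stays in the set.

In the perturbed game, put $V^1_k=u_1(k+1,\cdot)$, $V^2_k=u_2(k,\cdot)$ and

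$$W^i_k=\{x\in\Delta(\mathcal A):\ x_{k-1}\le x_k/2,\ \ V^i_k(x)\ge V^i_{k-1}(x)\}.$$

We use two facts.

(a) The set $W^i_k$ is convex and contains $e_k$ and $e_{k+1}$. At $e_k$, the index $l=k$ is the only maximizer of $V^i_l$.

(b) If $x\in W^i_k$ and $l=k$ does not maximize $V^i_l(x)$, then $k+1$ is the only maximizer and $x\in W^i_{k+1}$.

Fact (a) follows by evaluation. For (b), the inequality $V^i_{k-1}(x)\le V^i_k(x)$ leaves $k+1$ as the only maximizer. Hence $V_{k+1}(x)+2\zeta>V_k(x)$, which together with $x_{k-1}\le x_k/2$ gives

$$\tfrac58x_k-\tfrac14x_{k+1}<2\zeta\le\tfrac1{28}.$$

If $x_k>x_{k+1}/2$, then $x_k>2/7$, and the left side exceeds $x_k/8>1/28$. So $x_k\le x_{k+1}/2$, which proves (b).

On this channel, beliefs and second order beliefs coincide. Thus $\pi=(p,q)$ with $p=f^2_1$ and $q=f^1_2$. Each update moves $p$ along the segment toward $a_1$, or $q$ along the segment toward $a_2$. We claim that the state always has one of the following forms for some $k$.

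- $(A_k)$: $(a_1,a_2)=(k+1,k)$, $p\in W^2_k$, $q\in W^1_k$, and $a_1$ is optimal against $q$.
- $(B_k)$: $(a_1,a_2)=(k+1,k+1)$, $p\in W^2_{k+1}$, $q\in W^1_k$, and $a_2$ is optimal against $p$.

For small $\mathcal U$, the initial state has form $(A_1)$. By (a), belief updates preserve each form. In $(A_k)$ only agent 2 can change its action, and by (b) this leads to $(B_k)$. In $(B_k)$ only agent 1 can change its action, and by (b) this leads to $(A_{k+1})$. So $p$ always lies in some $W^2_k$, as required. The last assertion follows from Lemma 3. ∎

**Remark 3.** Voluntary silence is needed too. Suppose that links never close and Assumption 1 holds. For every $m$, there are almost surely infinitely many stretches of $m$ steps in which nobody revises and nothing is lost. Each stretch brings every belief within $2(1-\rho)^m$ of the sender's action. In a game with no pure $\xi$-NE, the profile $\pi$ therefore leaves the set of $\xi$-NE infinitely often.

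## V. Conclusion

With independent losses of individual frequency entries and a local rule for falling silent, inertial best-response reaches an approximate NE of every finite game after finitely many packets. The guarantee fails without the losses, without the separation of entries, or without the silence. The time bound is far too large for practical use, and exponential dependence on the number of agents cannot be avoided in general. We leave open whether inertia is needed, and whether the result extends to sparse networks in which agents relay each other's frequencies.

## Appendix

Let $f=f^i_j$ with $j\in O$, and let $a$, $s$ and $C^\circ$ be as in Definition 3. Because $f^i_j=g^i_j$ throughout a phase, the arrival of a single packet has one of two effects.

- *Discounting $k\ne a$.* Entry $k$ is multiplied by $1-\rho$ and the vector is normalized. Over a sequence of discounts we may track unnormalized weights $w$ and normalize only at the end.
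- *Promoting.* The packet for $a$ turns $f$ into $(f+\rho se_a)/(1+\rho s)$. This raises $f_a$ by at most $\rho$, raises $1/s$ by exactly $\rho$, and preserves the conditional distribution of $f$ on $\mathcal A\setminus\{a\}$.

For $c\le1-\rho$, to *promote to level $c$* is to promote as long as $f_a<c$. Each such promotion starts with $s>\rho$ and ends with $s>\rho/2$, so soundness is preserved. Put $\lambda=\theta\rho/6$. A sound belief has $f_k\ge\lambda$ for all $k\in C^\circ$.

### A. Proof of Lemma 1

If $y=e_a$, promote to level $1-\rho$. Then $\|f-y\|=2s\le2\rho$.

Otherwise $f$ is ready. Let $z$ be the conditional distribution of $y$ on $\mathcal A\setminus\{a\}$, and let $m=\min_{k\in C^\circ}f_k\ge\lambda$. Starting from $w=f$, discount each $k\ne a$ as long as $w_k>m\max\{z_k,\theta\}$.

A weight with $k\in C^\circ$ starts at or above its threshold, so it ends between $1-\rho$ and $1$ times that threshold. For $k\notin C_j$ we have $z_k=0$, and the weight ends at most $m\theta$. In both cases $|w_k/m-z_k|\le\theta+\rho z_k$. Therefore

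$$\sum_{k\ne a}|w_k/m-z_k|\le K\theta+\rho=2\rho .$$

Let $z'$ be the conditional distribution of the new belief on $\mathcal A\setminus\{a\}$. By (1), $\|z'-z\|\le4\rho$. For $k\in C^\circ$ we have $z'_k\ge(1-\rho)\theta/(1+2\rho)\ge\theta/3$. Readiness gives $w_a\le\theta m$, so the new belief has $f_a\le\theta/(1-2\rho)\le\rho$. It is therefore sound.

Now promote to level $y_a-\rho$. This preserves $z'$ and soundness, and it leaves $|f_a-y_a|\le\rho$. Hence

$$\|f-y\|\le2|f_a-y_a|+\|z'-z\|\le6\rho .$$

The bound on the number of steps is Lemma 7. ∎

### B. Proof of Lemma 2

Let $a'\ne a$ be the action that (3) selects for $j$. It is determined in advance, because we do not alter the beliefs $f^j_{-j}$. Carry out the following on all links $j\to i$ in parallel.

1. Promote to level $1-\rho$. Now $f_k\ge\lambda$ for all $k\in C_j$. Set $w=f$.
2. Discount $a'$ as long as $w_{a'}>\theta\lambda/2$.
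3. When all links have finished, let $j$ alone revise, with no packet arriving. Its action becomes $a'$.
4. Discount each $k\ne a'$ as long as $w_k>\lambda$.

The set $C_j\setminus\{a'\}$ contains $a$, so it is nonempty. Each of its members ends with $\lambda/2\le w_k\le\lambda$, and hence $w_{a'}\le\theta w_k$. The total weight outside $a'$ is at most $K\lambda$. With $s=1-f_{a'}$, we get $s\ge1/2$ and $f_k/s\ge1/(2K)\ge\theta/3$ for $k\in C_j\setminus\{a'\}$. The belief is therefore ready. The bound on the number of steps is Lemma 7. ∎

### C. Proof of Theorem 2

Quiet states are absorbing, as in Lemma 3. In a quiet state, let $b_j$ be the pure action within $\eta$ of $\pi_j$. Every belief about $j$ is within $2\eta$ of $b_j$. By (2) and (4), $R_j(b)\le2N\eta<\delta$, so $b$ is a pure NE. Against $f^j_{-j}$, the action $b_j$ beats all others by at least $\delta-2N\eta>0$. Hence $j$ selects $b_j$ at every later revision.

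To prove (8), we use the script of Lemma 6 and change only the ending of each phase. An agent $j\notin O$ was content at the second step of the script, and its outgoing links have been closed since. So there is a pure action $b_j$ within $\eta$ of $\pi_j$ and within $2\eta$ of every belief about $j$.

Apply Lemma 4. Let $S=\prod_jS_j$, where $S_j=C_j$ for $j\in D$, $S_j=\{a_j\}$ for $j\in O\setminus D$, and $S_j=\{b_j\}$ for $j\notin O$. Take $i\in O$ and any profile in $S$. By (5), (6) and (2), some action in $S_i$ has regret less than $\gamma+2N\eta<\delta$ against that profile. By the margin condition, this action is the best response. There are now two cases.

*Case 1: for some $h\notin O$ and $y\in S$, the action $b_h$ is not the best response to $y_{-h}$.* Load $y_j$ into $f^h_j$ for all $j\in O$, which (I) permits. Since $6\rho\le2\eta$, inequality (2) gives

$$R_h(\pi_h,f^h_{-h})\ge\delta-\eta-2\eta(N-1)>\eta .$$

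So $h$ is not content. Let $h$ alone revise, with no packet arriving, and start a phase for $O\cup\{h\}$.

*Case 2: there are no such $h$ and $y$.* Then best-response paths never leave $S$. By weak acyclicity, $S$ contains a pure NE. Its restriction $x$ to $O$ lies in $B$. For $i\in O$, the margin gives $r_i(x_i,x)=0$ and $r_i(k,x)\ge\delta-2N\eta\ge\gamma$ for all $k\ne x_i$. Thus (7) holds. Since $8\rho\le\eta$, Lemma 5 makes all agents in $O$ content in the modified sense. Continue as in Lemma 6.

In both cases the phase lasts at most $4N^3KH$ steps, and one further step either enlarges $O$ or reaches a quiet state. The bounds of Lemma 6, and hence (8), are unchanged. ∎

### D. Technical Result

**Lemma 7.** *The scripts in Appendices A and B each take at most $H$ steps.*

*Proof.* Each uses one run of promotions, at most $K$ runs of discounts, and at most one revision.

A promotion occurs only when $1\le1/s<1/\rho$, and it raises $1/s$ by $\rho$. So there are at most $\rho^{-2}\le H/4$ promotions.

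A run of discounts starts from a weight of at most $1$ and has a threshold of at least $\theta\lambda/2=\rho^3/(12K^2)$. Its length is therefore at most $1+\rho^{-1}\ln(12K^2/\rho^3)$. For $\rho\le1/40$,

$$\rho+\ln(12/\rho^3)\le\frac1{2\rho}\qquad\text{and}\qquad2\ln K\le\frac{K-1}{2\rho},$$

so this length is at most $K/(2\rho^2)$. The total is at most $H/4+H/2+1\le H$. ∎
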